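\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,parskip}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bK}{\mathbf K}
\allowdisplaybreaks

\begin{document}

\title[Optimal lag weights for functional time series]{Optimal lag weights for inference on the mean of a Gaussian functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The long run covariance of a functional time series is usually estimated in order to calibrate a test or confidence set, yet its bandwidth is chosen to minimize estimation error. We determine the best possible calibration of confidence balls for the mean of a Gaussian linear process. The autocovariances are assumed summable against $|\ell|^q$, and the moving average coefficients against $k^p$, both in Hilbert--Schmidt norm, with $q\ge1$ and $q/(q+1)<p<q$. Even when the $T$ curves are independent, any ball that is valid over this class has an expected critical value, truncated below at a median, that exceeds the oracle value by an explicit constant times $T^{-q/(q+1)}$. A plug-in method that uses the bounds defining the class and an operator valued lag window attains the constant. The usual calibration, with any nonrandom weight function and bandwidth, cannot attain even the rate: if it is valid, its worst case excess is at least of order $T^{-p/(p+1)}$. We also find the order of the coverage that is lost when the excess must be $O(T^{-\theta})$, with $q/(q+1)<\theta<\min(p,1)$, and attain it with a data driven bandwidth that does not use $q$.
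\end{abstract}

\maketitle

\section{Introduction}

Curves recorded one after another, such as daily temperature profiles or intraday price paths, are rarely independent. The variability of their average is governed by the long run covariance operator $C$, the sum of all the autocovariance operators. The standard way to make inferences about the mean function $\mu$ from $T$ curves is to compare $T\|\bar X-\mu\|^2$ with a quantile of a weighted sum of chi-square variables, the weights being the eigenvalues of a lag window estimate of $C$; see \cite{HKR}. Such estimates are studied in \cite{BHR,PT,ZP}, and their minimax rates in \cite{KSH}. Data driven bandwidths were proposed in \cite{HRW} and by Rice and Shang \cite{RS}, who extend the plug-in rules of \cite{An,NW} to functional data. These rules aim at a small estimation error in Hilbert--Schmidt norm.

In finite dimensions it is well understood that inference calls for a different bandwidth. Higher order expansions \cite{SPJ,VR} show that size and power involve the bias of the estimator rather than its square; see \cite{KF} for a recent rule built on this fact. Lazarus, Lewis and Stock \cite{LLS} found the best tradeoff between size and power among kernel and orthonormal series tests in the Gaussian location model. Dou \cite{Dou} derived finite sample optimal tests for a scalar mean under a bound on persistence. Jirak \cite{Ji} showed that minimax variance estimators can spoil the normal approximation of a studentized mean, and \cite{BE} obtains a lower bound for scalar studentization by spreading a small perturbation over many lags, as we do below. These are the closest results known to us, and none covers functional data. Two new difficulties arise there. The statistic is not pivotal, and its quantiles depend on the trace of $C$, which the Hilbert--Schmidt norm does not control. Serial dependence that is spread thinly over many directions is nearly invisible in that norm, but it still shifts the statistic.

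In this paper we solve the calibration problem for Gaussian linear processes under uniform versions of the two assumptions of \cite{RS}. One bounds the dependence on remote innovations, with exponent $p$. The other bounds the Hilbert--Schmidt norms of the autocovariances, with exponent $q$. For $q\ge1$ and $q/(q+1)<p<q$ we find, with its exact constant, the least amount by which a uniformly valid confidence ball must be enlarged at independent data. The bound covers every center and radius, and hence every bandwidth selector. It is attained by giving each long run principal component its own lag window. By contrast, the standard calibration with nonrandom scalar weights loses a power of $T$ in the worst case, a gap that comes from the infinite dimension of the data. Our last result describes what a data driven bandwidth can achieve when uniform validity is given up.

Several ideas are borrowed. Matching a linear procedure with a two point bound by convex duality goes back to Donoho \cite{Do}, and its consequences for adaptation are developed in \cite{AK}. Separate bandwidths for the entries of a matrix appear in \cite{Po}. We also use the decomposition of linear processes in \cite{PS}, Lepski's selection rule \cite{Le}, and a change of measure in the style of \cite{BL}.

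Section \ref{main} describes the method and states the results. Section \ref{ex} illustrates the weights and notes the limits of the theory. Section \ref{proofs} contains the proofs.

\section{Statement of method and main results}\label{main}

Let $X_1,\dots,X_T$ be a sample from a stationary sequence in $L^2[0,1]$ with mean $\mu$, autocovariance operators $\gamma_\ell=E(X_\ell-\mu)\otimes(X_0-\mu)$, and long run covariance $C=\sum_\ell\gamma_\ell$. We write $\|\cdot\|$ for the norm of $L^2[0,1]$, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the trace, Hilbert--Schmidt and operator norms. Fix $K\ge2$, $L>0$, $\alpha\in(0,1/2)$, and exponents satisfying
\begin{equation}\label{range}
q\ge1,\qquad \frac q{q+1}<p<q .
\end{equation}

\begin{assumption}\label{a1}
$X_t=\mu+\sum_{k\ge0}A_k\varepsilon_{t-k}$, where the $\varepsilon_t$ are independent sequences of iid standard normal variables and the operators $A_k:\ell^2\to L^2[0,1]$ satisfy $\sum_{k\ge0}(1+k)^p\|A_k\|_2\le K$. Moreover $\|C\|_\infty\ge K^{-2}$.
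\end{assumption}

\begin{assumption}\label{a2}
$\sum_\ell|\ell|^q\|\gamma_\ell\|_2\le L$.
\end{assumption}

For a Gaussian linear process, $m$-approximability at the rate $m^{-\rho}$, as assumed in \cite{RS}, makes the series in Assumption \ref{a1} converge for every $p<\rho-1/2$. The condition $p<q$ says that Assumption \ref{a2} is not a consequence of Assumption \ref{a1}. Let $\cP$ be the class of processes satisfying both assumptions, with $\mu$ arbitrary. Their long run covariances lie in
\[
\cC=\cC(K)=\{C\succeq0:\ \tr C\le K^2,\ \|C\|_\infty\ge K^{-2}\},
\]
and every iid Gaussian sequence with covariance in $\cC$ belongs to $\cP$.

Let $Z_C\sim N(0,C)$, and let $F_C$ be the distribution function of $\|Z_C\|^2$. Denote its median by $m_C$ and its $(1-\alpha)$-quantile by $x_C$. An oracle who knew $C$ would use $x_C$ as the critical value. A \emph{confidence ball} is a set $\{v:T\|v-\hat\mu\|^2\le\hat x\}$, where $\hat\mu$ and $\hat x$ are arbitrary statistics. Its undercoverage is
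\[
\cU_T=\sup_{P\in\cP}\big\{1-\alpha-P(T\|\hat\mu-\mu\|^2\le\hat x)\big\},
\]
and we call it \emph{honest} if $\cU_T\le0$. Its \emph{excess} at $C$ is
\[
\cE_T(C)=\sup_\mu E\max(\hat x,m_C)-x_C,\qquad X_t\text{ iid }N(\mu,C).
\]
The truncation at $m_C$ prevents a procedure from gaining credit by occasionally reporting a tiny ball. We measure size at independent data because this is where a bandwidth selector should have the most to gain.

To describe the optimal weights, put $f_C=F_C'(x_C)$ and $\kappa_C=-F_C''(x_C)/f_C$. Let $f_Cg_C(\lambda)$ be the density at $x_C$ of $\|Z_C\|^2+\lambda\chi^2_2$, with independent summands, and set $G_C=g_C(C)$. We show below that $G_C$ is the gradient of $C\mapsto x_C$, and that
\[
x_C=\tr(G_CC)=\sum_\ell\tr(G_C\gamma_\ell).
\]
This suggests estimating $x_C$ by $\sum_\ell\tr(W_\ell\hat\gamma_\ell)$, with operators $W_\ell$ as weights. Under Assumption \ref{a2} the bias is controlled by $\|G_C-W_\ell\|_2$, while the variance is governed by $\|W_\ell C\|_2$. The best compromise is
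\begin{equation}\label{W}
W_C(u)=\nu\,G_C\,(C^2+\nu I)^{-1},\qquad u\ge0,
\end{equation}
where $\nu\in[0,\infty]$ is the smallest value for which $\|G_C-W_C(u)\|_2\le u$. Here $\nu=\infty$ gives $G_C$, and $\nu=0$ gives the projection onto the null space of $C$. Define
\[
\varphi_C(u)=\|W_C(u)C\|_2^2,\qquad v_C=\kappa_C\int_{-\infty}^\infty\varphi_C(|t|^q)\,dt .
\]
The cost of using the weights $W_C((|\ell|/h)^q)$ turns out to be $Lh^{-q}+v_Ch/T$. It is minimized at $h=(qLT/v_C)^{1/(q+1)}$, where it equals $\mathfrak c(C)T^{-q/(q+1)}$ with
\[
\mathfrak c(C)=(q+1)L^{1/(q+1)}(v_C/q)^{q/(q+1)} .
\]
The unknown $C$ is replaced by a pilot estimate. With $\theta=q/(q+1)$, choose $a$ such that
\begin{equation}\label{a}
\max\{(1+\theta)/2,\ \theta/p\}<a<1,
\end{equation}
and let $n=\lfloor T^a\rfloor$ and $N=T-3n$. Sample autocovariances of a block of observations are centered at the block mean and divided by the block length.

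{\it Operator valued plug-in method:}
\begin{enumerate}
\item Sum the sample autocovariances of $X_1,\dots,X_n$ over $|\ell|\le n^{1/(2q+1)}$. Let $\tilde C$ be the Hilbert--Schmidt projection of this sum onto $\{A\succeq0:\tr A\le K^2\}$. If $\|\tilde C\|_\infty<(2K)^{-2}$, replace $\tilde C$ by a fixed element of $\cC$.
\item Set $\hat h=(qLT/v_{\tilde C})^{1/(q+1)}$, $u_\ell=(\ell/\hat h)^q$ and $W_\ell=W_{\tilde C}(u_{|\ell|})$.
\item With $\hat\gamma_\ell$ the sample autocovariances of $X_{2n+1},\dots,X_{T-n}$, compute
\begin{equation}\label{S}
S=\sum_{|\ell|\le n}\tr(BW_\ell\hat\gamma_\ell),\qquad B=G_{\tilde C}(G_{\tilde C}-\bar W)^{-1},
\end{equation}
where $\bar W=N^{-1}\sum_{|\ell|\le n}(1-|\ell|/N)W_\ell$. The factor $B$ removes the bias due to centering.
\item Use $\hat\mu=\bar X$ and $\hat x=S+\{\mathfrak c(\tilde C)+1/\log T\}T^{-q/(q+1)}$.
\end{enumerate}

Our first two theorems show that no procedure improves on this one.

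\begin{theorem}\label{t1}
Assume \eqref{range}, and let $C\in\cC$ with $\tr C<K^2$. Every sequence of confidence balls satisfies
\[
\liminf_{T\to\infty}\ T^{q/(q+1)}\big\{\cE_T(C)+\cU_T/f_C\big\}\ge\mathfrak c(C).
\]
In particular, honest balls have $\cE_T(C)\ge(\mathfrak c(C)-o(1))T^{-q/(q+1)}$.
\end{theorem}

\begin{theorem}\label{t2}
Assume \eqref{range}. The operator valued plug-in ball is honest for all large $T$, and uniformly in $C\in\cC$,
\[
\cE_T(C)=(\mathfrak c(C)+o(1))\,T^{-q/(q+1)} .
\]
Uniformly over $\cP$, it satisfies $E\max(\hat x,m_C)-x_C\le\big(\frac{q+2}{q+1}\mathfrak c(C)+o(1)\big)T^{-q/(q+1)}$.
\end{theorem}

The constant $\mathfrak c$ is bounded on $\cC$, so the optimal worst case rate is $T^{-q/(q+1)}$ and does not involve $p$. The standard calibration behaves differently. It uses $\hat\mu=\bar X$ and $\hat x=x_{\hat C_+}$, where $\hat C_+$ is the positive part of
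\begin{equation}\label{quad}
\hat C=\sum_{s,t=1}^Tb_{st}\,X_s\otimes X_t ,
\end{equation}
and $(b_{st})$ is a real symmetric matrix with zero row sums. This form includes the lag window estimator with any weight function and bandwidth, orthonormal series and batch means estimators, and all their multiples.

\begin{theorem}\label{t3}
Assume \eqref{range}. There is $c>0$ such that, for all large $T$ and every nonrandom matrix $(b_{st})$ for which the standard calibration is honest,
\[
\sup_{C\in\cC}\cE_T(C)\ge c\,T^{-p/(p+1)} .
\]
\end{theorem}

Theorem \ref{t1} implies that an honest procedure cannot learn from the data that $L$ is small or $q$ is large. One may instead insist on a smaller excess at independent data, and rely on a bandwidth selector to react when dependence is present. The next theorem gives the resulting loss of coverage.

\begin{theorem}\label{t4}
Let $1/2<\theta<\min(p,1)$. For $q$ satisfying \eqref{range} and $q/(q+1)<\theta$, put
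\[
r_T=\begin{cases}T^{-q(1-\theta)},&\theta\le 2q/(2q+1),\\[2pt]
(\log T/T)^{q/(2q+1)},&\theta>2q/(2q+1).\end{cases}
\]
\begin{enumerate}
\item[(a)] Let $C\in\cC$ with $\tr C<K^2$. If a sequence of balls has coverage at least $1-\alpha$ for iid $N(\mu,C)$ data and all $\mu$, and $\cE_T(C)=O(T^{-\theta})$, then $\liminf\cU_T/r_T>0$.
\item[(b)] There is a sequence of balls, depending only on $\alpha,K,p,\theta$, with the following properties. For large $T$ it has coverage at least $1-\alpha$ for all iid Gaussian data with covariance in $\cC$. It has $\sup_{C\in\cC}\cE_T(C)=O(T^{-\theta})$. For every such $q$ and every $L$, it has $\cU_T=O(r_T)$.
\end{enumerate}
\end{theorem}

In the first case of Theorem \ref{t4}, the fixed bandwidth $T^{1-\theta}$ already gives the optimal order, and no selector improves on it. In the second case selection helps, but only up to the rate $T^{-q/(2q+1)}$ of estimation, with a logarithmic loss.

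\section{Examples and discussion}\label{ex}

Suppose first that $C$ has a single nonzero eigenvalue $\sigma^2$, and let $z=\Phi^{-1}(1-\alpha/2)$. Then $g_C(\sigma^2)=z^2$, and $W_C(u)$ acts on the range of $C$ as $(z^2-u)_+$. For $q=1$ this is the Bartlett window, with truncation lag $\{3LT/(\sigma^2(z^2+1))\}^{1/2}$.

Next let $C$ be the covariance of Brownian motion, with eigenvalues $\lambda_j\asymp j^{-2}$. By \eqref{W}, the weight on the $j$th eigenfunction falls to half its initial value when $\nu=\lambda_j^2$, which corresponds to $u\asymp j^{1/2}$. That component therefore has a bandwidth of order $j^{1/(2q)}T^{1/(q+1)}$. Small components receive long windows because they add little variance, while together they can carry a large bias.

An estimate of $C$ at the rate targeted in \cite{RS} thus serves as the pilot. It determines the weights, and the critical value is then computed from many more lags.

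These conclusions are asymptotic, and we have not studied finite sample performance. The upper bounds use Gaussianity in an essential way and concern only the mean. Theorem \ref{t3} is a worst case statement, and it does not cover scalar weights chosen from the data. Theorems \ref{t1} and \ref{t4}(a) cover all procedures.

\section{Proofs}\label{proofs}

The symbols $c$, $c'$, $O(\cdot)$ and $\lesssim$ involve positive constants that depend only on the fixed parameters and may change between appearances. We write $\xi\prec d_T$ if $\|\xi\|_{L^r}=O(T^\epsilon d_T)$ for all $r,\epsilon>0$, uniformly over the processes considered. Put $p'=\min(p,1)$, and note that $p>1/2$.

We use four standard facts about Gaussian variables. Anderson's inequality \cite{And} states that $P(\|Z_C-v\|^2\le x)\le F_C(x)$ for all $v$. Ehrhard's inequality \cite{Eh} implies that $r\mapsto\Phi^{-1}(F_C(r^2))$ is concave. By hypercontractivity \cite{Ja}, a Hilbert space valued Gaussian polynomial $\xi$ of degree at most two has $\|\xi\|_{L^r}\le(r-1)\|\xi\|_{L^2}$ for $r\ge2$. Finally, a centered quadratic form $Q$ in standard normal variables, with symmetric operator $\bK$, has variance $2\|\bK\|_2^2$ and satisfies \cite{RV}
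\begin{equation}\label{HW}
|Q|\lesssim\sqrt r\,\|\bK\|_2+r\|\bK\|_\infty\quad\text{with probability at least }1-2e^{-r}.
\end{equation}
The first two lemmas hold for every $K$, and so they also apply to $\cC(2K)$.

\begin{lemma}\label{l1}
Let $C\in\cC$.
\begin{enumerate}
\item[(a)] On $[m_C,\infty)$, $F_C$ is concave and its first three derivatives are $O(1)$. The numbers $f_C$, $\kappa_C$, $x_C-m_C$ and the spectrum of $G_C$ lie between two positive constants.
\item[(b)] If $C'\in\cC$, then $|x_{C'}-x_C|\lesssim\|C'-C\|_1$ and
\[
|\kappa_{C'}-\kappa_C|+\|G_{C'}-G_C\|_2\lesssim\|C'-C\|_2,\qquad
|\tr(G_{C'}C)-x_C|\lesssim\|C'-C\|_2^2 .
\]
\item[(c)] If $C'\succeq0$, $\eta=\|C'-C\|_1\le c$ and $x\ge m_C$, then
\[
F_{C'}(x)=F_C(x)-f_C\tr\{G_C(C'-C)\}+O\big(\eta\min(|x-x_C|,1)+\eta^2\big).
\]
\item[(d)] If $C'\succeq0$ and $\eta=\|C'-C\|_1+\|z\|^2\le c$, then on $[m_C,\infty)$ the first three derivatives of the distribution function of $\|z+Z_{C'}\|^2$ differ from those of $F_C$ by $O(\eta)$.
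\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C$, and let $t_J=\sum_{j>J}\lambda_j$. Since $\sum_{j>J}\lambda_j^2\le K^4/J$, Chebyshev's inequality gives
\[
F_C(t_J+4c_0)\le P(\lambda_1\chi_1^2\le8c_0)+K^4/(8Jc_0^2).
\]
We may therefore fix $c_0$ and $J$, depending only on $K$, so that $m_C\ge t_J+4c_0$.

The Laplace transform of $\|Z_C\|^2$ is $\Lambda_C(s)=\prod_j(1+2s\lambda_j)^{-1/2}$. Let $\pi/2\le|\arg s|\le3\pi/4$ and $w=2s\lambda$ with $\lambda\ge0$. Then $|1+w|\ge2^{-1/2}$. Also $w-\log(1+w)=\int_0^1tw^2(1+tw)^{-1}dt$ has nonpositive real part, because the argument of the integrand lies between $\arg w$ and $2\arg w$. Using the first bound for $j\le J$ and the second for $j>J$, we obtain
\begin{equation}\label{decay}
|e^{sx}\Lambda_C(s)|\le2^{J/4}e^{(x-t_J)\operatorname{Re}s}.
\end{equation}
For $x\ge t_J+c_0$, Jordan's lemma lets us move the inversion contour to the union $\Gamma$ of the rays $\arg s=\pm3\pi/4$:
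\[
F_C(x)=1+\frac1{2\pi i}\int_\Gamma e^{sx}(\Lambda_C(s)-1)\frac{ds}s .
\]
The integrand decays exponentially by \eqref{decay}. We may thus differentiate under the integral, and the derivatives in $x$ are $O(1)$.

Put $R_C=(I+2sC)^{-1}$. The derivative of $\Lambda_C$ in a direction $\Delta$ is $-s\tr(R_C\Delta)\Lambda_C$. Hence that of $F_C(x)$ is $-\tr(D_C(x)\Delta)$, where
\[
D_C(x)=\frac1{2\pi i}\int_\Gamma e^{sx}\Lambda_C(s)R_C\,ds .
\]
Since $(1+2s\lambda)^{-1}$ is the Laplace transform of $\lambda\chi^2_2$, we have $D_C(x_C)=f_CG_C$. In operator norm $D_C(x)$ is bounded and Lipschitz in $x$, and the second derivative of $F_C(x)$ in the direction $\Delta$ is $O(\|\Delta\|_1^2)$. As $t_J$ is Lipschitz in trace norm, these bounds hold along the segment from $C$ to $C'$, which proves (c). A shift by $z$ multiplies the transform by $\exp(-s\langle z,R_{C'}z\rangle)$. In the sector above, this factor has modulus at most $\exp(2\|z\|^2|\operatorname{Re}s|)$, and its exponent is $O(|s|\|z\|^2)$. The same argument therefore gives (d).

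By Ehrhard's inequality, $\psi=\Phi^{-1}\circ F_C$ is concave. By Markov's inequality, $\psi$ reaches $\psi(x_C)+1$ at a bounded argument, so $\psi'(x_C)\ge c$. It follows that $F_C=\Phi\circ\psi$ is concave on $[m_C,\infty)$, that $f_C\ge c$, and that $\kappa_C\ge\psi(x_C)\psi'(x_C)\ge c$. The bound on $F_C'$ gives $x_C-m_C\ge c$. Since $F_C'\ge f_C$ on $[m_C,x_C]$, we have $g_C(\lambda)\ge P(\lambda\chi_2^2\le x_C-m_C)\ge c$ for $0\le\lambda\le K^2$. This proves (a).

For (b), move along $C_\tau=C+\tau\Delta$ with $\Delta=C'-C$. This segment stays in $\cC(2K)$. Implicit differentiation gives $\partial_\tau x_{C_\tau}=\tr(G_{C_\tau}\Delta)$, which yields the first claim. By homogeneity of $x_C$ it also yields $x_C=\tr(G_CC)$. Now $\|R_C-I\|_2\lesssim|s|$, and
\[
G_C-I=\frac1{2\pi if_C}\int_\Gamma e^{sx_C}\Lambda_C(s)(R_C-I)\,ds ,
\]
so $\|G_C-I\|_2\lesssim1$. Consequently
\[
\big|\partial_\tau\log\{e^{sx_{C_\tau}}\Lambda_{C_\tau}(s)\}\big|=\big|s\tr\{(G_{C_\tau}-R_{C_\tau})\Delta\}\big|\lesssim|s|(1+|s|)\|\Delta\|_2 .
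\]
Also $\|\partial_\tau R_{C_\tau}\|_2\lesssim|s|\|\Delta\|_2$. Hence $f_C$, $\kappa_C$ and $G_C$ are Lipschitz in Hilbert--Schmidt norm. Finally,
\[
x_C=x_{C'}-\tr(G_{C'}\Delta)+O(\|\Delta\|_2^2)=\tr(G_{C'}C)+O(\|\Delta\|_2^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{l2}
For $C,C'\in\cC$ we have $\varphi_C(u)\lesssim(1+u^2)^{-1}$, $v_C\asymp1$, and $|v_{C'}-v_C|\lesssim\|C'-C\|_2^{1/2}$. Moreover,
\begin{gather}
\tr\{G_CW_C(u)C^2\}=\varphi_C(u)+u\|W_C(u)C^2\|_2,\label{id1}\\
\kappa_C\int_{-\infty}^\infty|t|^q\|W_C(|t|^q)C^2\|_2\,dt=\frac{v_C}{2q}.\label{id2}
\end{gather}
\end{lemma}

\begin{proof}
Drop the subscript $C$. If $0<\nu<\infty$, then $WC^2=\nu(G-W)$ and $\|G-W\|_2=u$. If $\nu=0$, then $WC=0$, and if $\nu=\infty$, then $u=0$. This gives \eqref{id1}. It also verifies the Lagrange condition for
\[
\varphi(u)=\min\{\|(G-D)C\|_2^2:\ \|D\|_2\le u\}.
\]
Taking $D$ to be the restriction of $G$ to the first $\lfloor u^2/\|G\|_\infty^2\rfloor$ eigenvectors gives $\varphi(u)\lesssim(1+u^2)^{-1}$. We also have $\varphi(u)^{1/2}\ge\|GC\|_2-uK^2$, so $v\asymp1$. Using the minimizer for $C$ in the problem for $C'$, and vice versa, Lemma \ref{l1}(b) gives $|\varphi_{C'}(u)-\varphi_C(u)|\lesssim\min(\|C'-C\|_2,u^{-2})$. Integration yields the bound on $v_{C'}-v_C$.

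Let $g_j=g_C(\lambda_j)$. For $0<\nu<\infty$,
\[
u^2=\sum_j\frac{g_j^2\lambda_j^4}{(\lambda_j^2+\nu)^2},\qquad
\varphi=\sum_j\frac{g_j^2\lambda_j^2\nu^2}{(\lambda_j^2+\nu)^2}.
\]
Differentiating in $\nu$ gives $d\varphi=-\nu\,d(u^2)$, that is, $\varphi'(u)=-2\|W(u)C^2\|_2$. Both sides vanish where $\nu=0$. An integration by parts now gives \eqref{id2}.
\end{proof}

For the lower bounds we use the notation
\[
y=\max(\hat x,m_C)-x_C,\qquad H(y)=\{F_C(x_C+y)-1+\alpha\}/f_C .
\]
By Lemma \ref{l1}(a), on $[m_C-x_C,\infty)$ the function $H$ is bounded and concave, and $H(y)=y-\kappa_Cy^2/2+O(|y|^3)$. Hence
\begin{equation}\label{H1}
H(y)^2+\min(y^2,|y|)\lesssim y-H(y).
\end{equation}
Furthermore, for $\zeta\ge-1$, $0\le b\le1$ and $\omega=|\zeta|+b$,
\begin{equation}\label{H2}
H(y)+b\min(|y|,1)-(1+\zeta)y\le\omega^2/(2\kappa_C)+O(\omega^3).
\end{equation}
Indeed, the left side is at most $\omega|y|-(y-H(y))$. For small $\omega$ this is negative unless $|y|\lesssim\omega$, by \eqref{H1}, and there the expansion of $H$ applies. For the remaining $\omega$ it is enough that the left side is at most a constant times $1+\omega$, since $y$ is bounded below.

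We now construct the least favorable alternative. Fix $C\in\cC$ with $\tr C<K^2$, and fix $M\ge1$. Let $h\to\infty$ with $h\lesssim T^{1/(q+1)}$, let $\delta\asymp h^{-q-1}$, and put $\eta=h^{-q}$ and $W_\ell=W_C((|\ell|/h)^q)$. Identify $\ell^2$ with $L^2[0,1]$ through an eigenbasis of $C$. Consider the iid process with $A_0=C^{1/2}$, and the moving average with
\begin{equation}\label{alt}
A_0=C^{1/2},\qquad A_k=\delta\,C^{3/2}W_k\quad(1\le k\le Mh).
\end{equation}
Let $P_0$ and $P_1$ be the corresponding laws when $\mu$ is drawn from $N(0,C)$, and let $1+\zeta$ be the likelihood ratio $dP_0/dP_1$ of the sample. With $\sum'$ denoting summation over $1\le|\ell|\le Mh$, put
\[
V={\sum}'\|W_\ell C\|_2^2\asymp h,\qquad U={\sum}'|\ell|^q\|W_\ell C^2\|_2 .
\]

\begin{lemma}\label{l3}
If $\limsup\delta U<L$, then \eqref{alt} belongs to $\cP$ for large $T$. For every confidence ball, the coverage probabilities $\pi_0$ and $\pi_1$ under $P_0$ and $P_1$ satisfy
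\begin{align}
(\pi_0-1+\alpha)/f_C&\le E_0H(y)+O(1/T),\label{c0}\\
(\pi_1-1+\alpha)/f_C&\le E_1\{H(y)+c\eta\min(|y|,1)\}-\delta V-\delta Uh^{-q}+o(\eta).\label{c1}
\end{align}
Also, there is $\Xi\le(1+o(1))T\delta^2V$ such that, for $-1\le r\le4$,
\begin{equation}\label{lr}
E_1(1+\zeta)^r=\exp\{r(r-1)\Xi/4+O(\eta\Xi)\}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\sum_{k\ge1}(1+k)^p\|A_k\|_2\lesssim h^{p-q}\to0$, and the long run covariance of \eqref{alt} dominates $C$. For $1\le|\ell|\le Mh$ we have $\|\gamma_\ell-\delta W_\ell C^2\|_2\lesssim\delta^2h$, and the later autocovariances vanish. Thus $\sum|\ell|^q\|\gamma_\ell\|_2=\delta U+O(\eta)$, which proves the first claim.

The coordinates in the eigenbasis are independent, and those with $\lambda_j=0$ vanish. Given $\mu$, the $j$th coordinate of the sample has covariance matrix $\lambda_j(I+\Delta_j)$ under $P_1$. Here $\Delta_j$ is Toeplitz and vanishes beyond lag $Mh$. Up to that lag its entries are $\delta\lambda_jw_{j\ell}1\{\ell\ne0\}+O(\lambda_j^2\delta^2h)$, where $w_{j\ell}$ is the $j$th eigenvalue of $W_\ell$. Hence $\|\Delta_j\|_\infty\lesssim\eta$ and $\sum_j\|\Delta_j\|_2^2\le(1+o(1))T\delta^2V$.

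The posterior law of $\sqrt T\mu$ under $P_1$ is Gaussian. Its covariance $C'$ is nonrandom, with eigenvalues
\[
\frac{T\lambda_j}{1+\mathbf 1^\top(I+\Delta_j)^{-1}\mathbf 1}
=\lambda_j\Big\{1+\delta\lambda_j{\sum}'w_{j\ell}+O\Big(\eta^2+\frac{\eta h}T+\frac1T\Big)\Big\}.
\]
So $\|C'-C-\delta\sum'W_\ell C^2\|_1=o(\eta)$. Anderson's inequality, applied to the posterior, gives $\pi_1\le E_1F_{C'}(x_C+y)$. Lemma \ref{l1}(c) and \eqref{id1} now give \eqref{c1}. Under $P_0$ the posterior covariance is $TC/(T+1)$, which gives \eqref{c0}.

Let $e_i$ run over the eigenvalues of all the matrices $(I+\mathbf{11}^\top)^{-1/2}\Delta_j(I+\mathbf{11}^\top)^{-1/2}$. Then $|e_i|\lesssim\eta$ and $\Xi=\sum e_i^2\le\sum_j\|\Delta_j\|_2^2$. A Gaussian integral gives $E_1(1+\zeta)^r=\prod_i(1+e_i)^{r/2}(1+re_i)^{-1/2}$. Taking logarithms yields \eqref{lr}.
\end{proof}

{\it Proof of Theorem \ref{t1}:} Take $h=(qLT/v_C)^{1/(q+1)}$ and $\delta=2\tau\kappa_C/T$, where $\tau=1-1/M$ and $M\ge2$. Then $\kappa_CV/h\to\tau_1v_C$ and, by \eqref{id2}, $\delta U\to\tau\tau_2L$, where $\tau_1,\tau_2\le1$ tend to one as $M\to\infty$. So \eqref{alt} belongs to $\cP$ for large $T$, and $\pi_1\ge1-\alpha-\cU_T$.

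Here $\Xi\lesssim h/T\asymp\eta$. By \eqref{lr}, $E_1\zeta^2=\Xi/2+O(\eta^2)$. Expanding $\{(1+\zeta)-1\}^4$ gives $E_1\zeta^4=O(\eta^2)$, because the terms linear in $\Xi$ cancel. Hence $E_1|\zeta|^3=o(\eta)$. We insert \eqref{H2} into \eqref{c1} and use $E_1(1+\zeta)y=E_0y\le\cE_T(C)$. This gives
\begin{align*}
\cE_T(C)+\cU_T/f_C&\ge\delta V-\frac{T\delta^2V}{4\kappa_C}+\delta Uh^{-q}-o(\eta)\\
&=(2\tau-\tau^2)\tau_1\frac{v_Ch}T+\tau\tau_2Lh^{-q}-o(\eta).
\end{align*}
Multiply by $T^{q/(q+1)}$, let $T\to\infty$, and then let $M\to\infty$. \qed

We turn to the upper bound. Under Assumption \ref{a1}, $\sum_\ell(1+|\ell|)^p\|\gamma_\ell\|_1\le K^2$.

\begin{lemma}\label{l4}
Suppose the moving average representation and coefficient bound of Assumption \ref{a1} hold. The sample autocovariances of a block of any length $N$ satisfy
\begin{equation}\label{mean}
\big\|E\hat\gamma_\ell-(1-|\ell|/N)(\gamma_\ell-C/N)\big\|_1\lesssim N^{-1-p'},\qquad|\ell|<N.
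\end{equation}
For $1\le m\le\sqrt N$ and $r\ge2$,
\begin{equation}\label{pilot}
\Big\|\sum_{|\ell|\le m}\hat\gamma_\ell-C\Big\|_2\le\sum_{|\ell|>m}\|\gamma_\ell\|_2+\xi_m,\qquad\|\xi_m\|_{L^r}\lesssim r\sqrt{m/N}.
\end{equation}
\end{lemma}

\begin{proof}
Let $c_t=\sum_{s=1}^N\gamma_{t-s}$, and let $\bar c$ be the average of the $c_t$. For $\ell\ge0$,
\[
E\hat\gamma_\ell=\frac1N\sum_{t=1}^{N-\ell}\{\gamma_\ell-(c_{t+\ell}+c_t^*-\bar c)/N\}.
\]
Since $\sum_t\|c_t-C\|_1\le\sum_\ell\min(|\ell|,N)\|\gamma_\ell\|_1\lesssim N^{1-p'}$, we get \eqref{mean}. It follows that the mean of $\sum_{|\ell|\le m}(\hat\gamma_\ell-\gamma_\ell)$ has norm $O(m/N)$.

Next, $\sum_{|\ell|\le m}\hat\gamma_\ell=\sum_{k,k'}\sum_{s,t}b_{st}A_k\varepsilon_{s-k}\otimes A_{k'}\varepsilon_{t-k'}$ with $\sum b_{st}^2\le(2m+1)/N$. After centering, the term $(k,k')$ has mean squared norm at most $2\|A_k\|_2^2\|A_{k'}\|_2^2\sum b_{st}^2$. The triangle inequality and hypercontractivity give \eqref{pilot}.
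\end{proof}

The adjustments in step (1) of the method place $\tilde C$ in $\cC(2K)$ and increase its error by at most a constant factor. Thus, on $\cP$,
\begin{equation}\label{pil}
\|\tilde C-C\|_2\prec n^{-q/(2q+1)}.
\end{equation}

The next lemma is the main step. Let $\cJ=\{n+1,\dots,T-n\}$, and let $\cF$ be generated by the $\varepsilon_s$ with $s\notin\cJ$. The pilot sample is $\cF$-measurable.

\begin{lemma}\label{l5}
Suppose Assumption \ref{a1} and \eqref{a} hold, for some $0<\theta<p'$. Let $\tilde C\in\cC(2K)$ and $0=u_0\le u_1\le\dots\le u_n$ be $\cF$-measurable. Define $S$ by \eqref{S} with $W_\ell=W_{\tilde C}(u_{|\ell|})$, and put
\[
\sigma^2=\frac1T\sum_{|\ell|\le n}\varphi_{\tilde C}(u_{|\ell|}),\qquad\varrho=(n/T)^{1/2}\|\tilde C-C\|_2+T^{-1/2}.
\]
\begin{enumerate}
\item[(a)] We have $S=x_C+\beta+Q+R+O(\|\tilde C-C\|_2^2)$, where $R\prec n^{-p'}$ and $\beta$ is $\cF$-measurable with
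\[
|\beta|\le(1+O(n/T))\sum_{|\ell|\le n}u_{|\ell|}\|\gamma_\ell\|_2 .
\]
Given $\cF$, $Q$ is a centered Gaussian quadratic form whose operator satisfies
\[
\|\bK\|_2\le(1+O(n/T))\sigma+O(\varrho),\qquad
\|\bK\|_\infty\lesssim\frac1T\sum_{|\ell|\le n}\varphi_{\tilde C}(u_{|\ell|})^{1/2}+\varrho .
\]
\item[(b)] Let $d_T=T^{-\vartheta}$ with $0<\vartheta\le\theta$, and let $b$ be $\cF$-measurable. Suppose that $|b|+|\beta|+\sigma^2\lesssim d_T$ and $\|\tilde C-C\|_2^2\prec T^{-c}d_T$. Then
\[
P(T\|\bar X-\mu\|^2\le S+b)\ge1-\alpha+f_CE(b+\beta-\kappa_C\sigma^2)-O(T^{-c'}d_T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tilde G=G_{\tilde C}$. The operators $B$, $\tilde G$ and $W_\ell$ are functions of $\tilde C$, and $I\preceq B\preceq(1+O(n/T))I$. Put $P_\ell=BW_\ell$ for $|\ell|\le n$, and $P_\ell=0$ otherwise. These operators are positive and decrease with $|\ell|$. Therefore
\begin{equation}\label{tv}
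\sum_\ell|\langle e,(P_{\ell+1}-P_\ell)e'\rangle|\lesssim1\qquad\text{for all unit vectors }e,e'.
\end{equation}

{\it Truncation.} Let $S^\circ$ be computed as $S$, with the same weights, from $Y_t=\sum_{k\le n}A_k\varepsilon_{t-k}$ in place of $X_t$. We have
\[
S=\frac1{2\pi}\int_{-\pi}^\pi\langle d_X(\omega),\hat P(\omega)d_X(\omega)\rangle\,d\omega,\qquad\hat P(\omega)=\sum_\ell P_\ell e^{i\ell\omega},
\]
where $d_X$ is the Fourier transform of the centered block, divided by $\sqrt N$. By \eqref{tv} and summation by parts, $\|\hat P(\omega)\|_\infty\lesssim\min(n,1/|\omega|)$. Summing over $k$ by the triangle inequality gives $\|d_X(\omega)\|\prec1$ and $\|d_X(\omega)-d_Y(\omega)\|\prec n^{-p}$, uniformly in $\omega$. Hence $S-S^\circ\prec n^{-p}$.

{\it Conditional mean.} For $2n<t\le T-n$, $Y_t$ involves only innovations indexed by $\cJ$, so these $Y_t$ are independent of $\cF$. The autocovariances of $Y$ differ from the $\gamma_\ell$ by $O(n^{-p})$ in total trace norm. Applying \eqref{mean} to $Y$,
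\[
E(S^\circ\mid\cF)=\sum_{|\ell|\le n}\tr(BW_\ell\gamma_\ell)-\tr(B\bar WC)+O(n^{-p'})=\tr(\tilde GC)+\beta+O(n^{-p'}).
\]
Here $\beta=-\sum_{|\ell|\le n}\tr\{B(\tilde G-W_\ell)\gamma_\ell\}$, and we used $B(\tilde G-\bar W)=\tilde G$. The bound on $\beta$ follows from $\|\tilde G-W_\ell\|_2\le u_{|\ell|}$. By Lemma \ref{l1}(b), $\tr(\tilde GC)=x_C+O(\|\tilde C-C\|_2^2)$.

{\it Fluctuation.} Let $Q=S^\circ-E(S^\circ\mid\cF)$. Write $S^\circ=\sum_{s,t}\langle Y_s,\mathbf B_{st}Y_t\rangle$. The array $\mathbf B$ is obtained from $(P_{s-t}/N)$ on the block by centering its rows and columns, and is zero outside the block. Then
\[
\bK_{st}=\sum_{k,k'\le n}A_k^*\mathbf B_{s+k,t+k'}A_{k'} .
\]
We compare this with $\bK^0_{st}=A^{\circ*}\mathbf B_{st}A^\circ$, where $A^\circ=\sum_{k\le n}A_k$. For unit vectors $e,e'$, each row and column of the scalar array $\langle e,\mathbf B_{st}e'\rangle$ has supremum and total variation $O(1/T)$, by \eqref{tv}. At most $N$ rows and $N$ columns are nonzero. Therefore
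\[
\sum_{s,t}\langle e,(\mathbf B_{s+k,t+k'}-\mathbf B_{st})e'\rangle^2\lesssim(k+k')/T .
\]
Applying this to the columns of $A_k$ and $A_{k'}$, and using $p>1/2$, we find
\[
\|\bK-\bK^0\|_2\lesssim T^{-1/2}\sum_{k,k'}(k+k')^{1/2}\|A_k\|_2\|A_{k'}\|_2\lesssim T^{-1/2}.
\]
Centering is an orthogonal projection acting on the time index alone. With $a_\ell=\|A^{\circ*}P_\ell A^\circ\|_2$, it follows that $\|\bK^0\|_2^2\le N^{-1}\sum a_\ell^2$ and $\|\bK^0\|_\infty\le N^{-1}\sum a_\ell$. Finally, for $|\ell|\le n$,
\[
a_\ell=\|P_\ell^{1/2}A^\circ A^{\circ*}P_\ell^{1/2}\|_2\le(1+O(n/T))\varphi_{\tilde C}(u_{|\ell|})^{1/2}+O(\|\tilde C-C\|_2+n^{-p}).
\]
This proves (a).

{\it Coverage.} Let $Z=\sqrt T(\bar X-\mu)$, $z=E(Z\mid\cF)$ and $A=\sum_kA_k$, so that $C=AA^*$. Put
\[
Z^\circ=T^{-1/2}A\sum_{s\in\cJ}\varepsilon_s\sim N\big(0,(1-2n/T)C\big).
\]
For $s\in\cJ$, the coefficient of $\varepsilon_s$ in $\sqrt TZ$ is within $Kn^{-p}$ of $A$ in Hilbert--Schmidt norm. Thus $\|Z-z-Z^\circ\|\prec n^{-p}$. The remaining coefficients have norm at most $K$ for $1\le s\le T$, and at most $K(1-s)^{-p}$ for $s\le0$. Thus $\|z\|^2\prec n/T$.

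Adding the same sequence to all $\varepsilon_s$ with $s\in\cJ$ adds the same curve to every $Y_t$ in the block, and this leaves $S^\circ$ unchanged. So, given $\cF$, $Q$ depends only on the deviations of these innovations from their average. Since they are iid Gaussian, $Q$ and $Z^\circ$ are conditionally independent.

Let $F_z$ be the conditional distribution function of $\|z+Z^\circ\|^2$. For a small $c'>0$, let $\Omega=\{\|z\|^2\le T^{-c'}\}$ and $w=b+\beta+Q-T^{-c'}d_T$. By \eqref{a}, $n^{-p'}\lesssim T^{-c}d_T$. Part (a) and Markov's inequality therefore give
\[
P(\|Z\|^2\le S+b)\ge E\,1_\Omega F_z(x_C+w)-O(T^{-2}).
\]
On $\Omega$, parts (a) and (d) of Lemma \ref{l1} give
\[
F_z(x_C+w)=F_z(x_C)+F_z'(x_C)w+\tfrac12F_z''(x_C)w^2+O(|w|^3)
\]
for all real $w$; when $|w|\ge x_C-m_C$ the cubic term dominates the others. The two derivatives are $\cF$-measurable, and they equal $f_C$ and $-f_C\kappa_C$ up to $O(T^{-c'})$. By (a),
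\[
E(w\mid\cF)=b+\beta-T^{-c'}d_T,\qquad Ew^2\le2E\sigma^2+O(T^{-c'}d_T),\qquad E|w|^3\lesssim d_T^{3/2}.
\]
Lastly, $\|\operatorname{Cov}Z-C\|_1\lesssim T^{-p'}$, so Lemma \ref{l1}(c) gives
\[
E\,1_\Omega F_z(x_C)\ge P(\|Z\|^2\le x_C-T^{-c'}d_T)-O(T^{-2})\ge1-\alpha-O(T^{-c'}d_T).
\]
Combining these estimates proves (b).
\end{proof}

{\it Proof of Theorem \ref{t2}:} We apply Lemma \ref{l5} with $\theta=q/(q+1)$, $d_T=T^{-\theta}$ and
\[
b=\hat x-S=L\hat h^{-q}+v_{\tilde C}\hat h/T+d_T/\log T .
\]
By Lemma \ref{l2}, $\hat h\asymp T^{1/(q+1)}$. By \eqref{pil} and \eqref{a}, $\|\tilde C-C\|_2^2\prec T^{-c}d_T$. Assumption \ref{a2} gives $|\beta|\le(1+O(n/T))L\hat h^{-q}$. Since $\varphi_{\tilde C}$ is nonincreasing, we may compare its sum with an integral, and Lemma \ref{l1}(b) gives
\[
\kappa_C\sigma^2\le v_{\tilde C}\hat h/T+O(d_T\|\tilde C-C\|_2+1/T).
\]
The coverage is therefore at least $1-\alpha+f_Cd_T/\log T-O(T^{-c'}d_T)$, uniformly over $\cP$. This proves honesty for large $T$.

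Next, $E(m_C-\hat x)_+\lesssim E(\hat x-x_C)^4=o(d_T)$. So by Lemma \ref{l5}(a),
\[
E\max(\hat x,m_C)-x_C=E(b+\beta)+o(d_T).
\]
Lemma \ref{l2} gives $Eb=(\mathfrak c(C)+o(1))d_T$. For iid data $\beta=0$. In general we use the bound on $|\beta|$ and the identity $L\hat h^{-q}=\mathfrak c(\tilde C)d_T/(q+1)$. \qed

{\it Proof of Theorem \ref{t3}:} Let $h=\lceil T^{1/(p+1)}\rceil$, $\mathsf B=(b_{st})$ and $\cE=\sup_{C\in\cC}\cE_T(C)$. Suppose that $\cE\le\delta h/T$ for a small constant $\delta$. For iid data $\bar X$ is independent of $\hat C$, so honesty gives $EH(y)\ge0$. By \eqref{H1}, for every $C\in\cC$,
\begin{equation}\label{conc}
E\min(y^2,|y|)\lesssim\delta h/T .
\end{equation}

First take $X_t=\xi_te$, with $e$ a unit vector and $\xi_t$ iid standard normal. Then $\hat x=x_C(1+D)_+$ with $D=\xi^\top\mathsf B\xi-1$, and $|y|\gtrsim\min(|D|,1)$. Hypercontractivity and the Paley--Zygmund inequality give $P(D^2\ge ED^2/4)\ge c$. Hence \eqref{conc} implies
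\begin{equation}\label{frob}
ED^2=(\tr\mathsf B-1)^2+2\|\mathsf B\|_2^2\lesssim\delta h/T .
\end{equation}

Now let $\Pi$ be a projection of rank $d$ with $\Pi e=0$, and let $\upsilon_t$ be iid $N(0,\Pi/d)$, independent of $\xi$. With $\beta=(1+h)^{-p}/2\asymp h/T$, define
\[
X^0_t=\xi_te+\upsilon_t,\qquad X^1_t=X_t^0+\frac\beta h\sum_{k=1}^h\upsilon_{t-k}.
\]
Both processes satisfy Assumption \ref{a1}, since $\sqrt2+1/2\le K$. The autocovariances of $X^1$ at nonzero lags have Hilbert--Schmidt norm $O(d^{-1/2})$. Thus both processes lie in $\cP$ once $d$ is large enough, depending on $T$. From now on $C=e\otimes e+\Pi/d$.

Let $\Upsilon$ be the operator with columns $\upsilon_{1-h},\dots,\upsilon_T$. Then $\Upsilon^*\Upsilon\to I$ in probability as $d\to\infty$. The two samples differ by $\Upsilon\mathsf S$, where the matrix $\mathsf S$ has $\|\mathsf S\|_2=\beta(T/h)^{1/2}$ and $\|\mathsf S\|_\infty\le\beta$. Also $T\|\bar X^1\|^2-T\|\bar X^0\|^2$ converges, as $d\to\infty$, to a limit of at least $2\beta(1-h/T)$. Using \eqref{frob}, we conclude that for large $T$ and $d$, with probability $1-O(1/T)$,
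\begin{gather*}
T\|\bar X^1\|^2\ge T\|\bar X^0\|^2+\beta,\qquad\langle e,\hat C^0e\rangle\ge1/2,\\
\|\hat C^1-\hat C^0\|_1\lesssim\|\mathsf S\|_2\|\mathsf B\|_2+\beta|\mathsf B\xi|\lesssim\sqrt\delta\,\beta .
\end{gather*}

Put $K_0=x_C+1+1/f_C\lesssim1$. Every positive trace class $A$ has $x_A\gtrsim\tr A$, because
\[
F_A(x)\le E\exp(1-\|Z_A\|^2/x)\le3(1+2\tr A/x)^{-1/2}.
\]
So on the event above, if $\hat x^0\le K_0$, then $\hat C_+^0$ and $\hat C^1_+$ lie in $\cC(K')$ for a constant $K'$. By Lidskii's inequality, their ordered eigenvalues differ in $\ell^1$ by at most $\|\hat C^1-\hat C^0\|_1$. Lemma \ref{l1}(b) then gives $\hat x^1\le\hat x^0+\beta/2$, provided that $\delta$ is small.

Honesty at $X^1$, and concavity of $F_C$ on $[m_C,\infty)$, now give
\begin{align*}
1-\alpha&\le E\big[1\{\hat x^0\le K_0\}F_C(\hat x^0-\beta/2)+1\{\hat x^0>K_0\}\big]+O(1/T)\\
&\le1-\alpha+f_C\{E\max(\hat x^0-\beta/2,m_C)-x_C\}+O(1/T)\\
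&\le1-\alpha+f_C\{\cE-\tfrac12\beta P(\hat x^0\ge m_C+\beta/2)\}+O(1/T).
\end{align*}
The last probability tends to one by \eqref{conc}. Thus $\cE\ge\beta/4$ for large $T$, which contradicts $\cE\le\delta h/T$ when $\delta$ is small. \qed

{\it Proof of Theorem \ref{t4}:} (a) We use Lemma \ref{l3} with $M=1$ and $\delta=\delta_0h^{-q-1}$, where $\delta_0$ is so small that $\delta U\le L/2$. Then $\delta V\gtrsim\eta$ and $\Xi\lesssim Th^{-2q-1}$. For a large constant $M'$, take $h=M'T^{1-\theta}$ in the first case and $h=M'(T/\log T)^{1/(2q+1)}$ in the second. In both cases $\eta=M'^{-q}r_T$ and $T^{-\theta}=o(\eta)$.

By \eqref{c0} and the hypotheses, $-O(1/T)\le E_0H(y)\le E_0y\lesssim T^{-\theta}$. Let $\psi=H(y)+c\eta\min(|y|,1)$. Then \eqref{H1} gives $E_0\psi^2\lesssim T^{-\theta}$ and $E_0\psi=o(\eta)$. By the Cauchy--Schwarz inequality and \eqref{lr} with $r=-1$,
\[
E_1\psi\le o(\eta)+O\big(\{T^{-\theta}(e^\Xi-1)\}^{1/2}\big).
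\]
In the first case $\Xi\le1$, and the last term is $O(\eta/\sqrt{M'})$. In the second case $\Xi\lesssim(\log T)/M'$, and the last term is $o(\eta)$ for large $M'$, because $\theta>2q/(2q+1)$. In either case \eqref{c1} gives $\cU_T\gtrsim\eta$.

(b) We first recall Lepski's rule. Suppose that estimates indexed by a dyadic grid have errors at most $\mathsf b(h)+\mathsf s(h)$, with $\mathsf b$ nonincreasing and $\mathsf s$ increasing. Select the smallest $h$ whose estimate is within $4\mathsf s(h')$ of the estimate at $h'$ for all $h'>h$. Let $h^*$ be the first grid point with $\mathsf b\le\mathsf s$. By the triangle inequality, the selected point is at most $h^*$, and its error is at most $6\mathsf s(h^*)$.

Choose $a$ as in \eqref{a} for the given $\theta$. In step (1) of the method, select the truncation lag $m\le\sqrt n$ by this rule, with $\mathsf s(m)=(m/n)^{1/2}\log^2T$. By \eqref{pilot}, the bound \eqref{pil} holds for each $q$ and $L$. Since $q/(q+1)<\theta$, it gives $\|\tilde C-C\|_2^2\prec T^{-c-q/(q+1)}$ and $\varrho\prec T^{-c-q/(2q+1)}$. For iid data we have $\|\tilde C-C\|_2^2\prec1/n$ and $\varrho\prec T^{-1/2}$.

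Let $h_0=T^{1-\theta}$. For $h=2^ih_0\le\sqrt T$, $i\ge0$, let $S_h$ be the statistic \eqref{S} with
\[
u_\ell=(\ell/h)1\{\ell>h\}.
\]
Then $u_\ell\le(\ell/h)^q$ for all $q\ge1$, so $|\beta|\le2Lh^{-q}$. Lemmas \ref{l2} and \ref{l5}(a) give $\sigma^2\lesssim h/T$ and $\|\bK\|_\infty\lesssim h\log T/T+\varrho$. Note that $T^{-q/(2q+1)}\le\max\{h^{-q},(h/T)^{1/2}\}$ for every $h$. Hence, by \eqref{HW}, with probability $1-O(T^{-3})$,
\begin{equation}\label{lep}
|S_h-x_C|\le3Lh^{-q}+K_1(h\log T/T)^{1/2}\quad\text{for all grid points }h,
\end{equation}
where $K_1$ depends only on $\alpha$ and $K$. For iid data the first term may be omitted. Select $\hat h$ by Lepski's rule with $\mathsf s(h)=K_1(h\log T/T)^{1/2}$. Take $\hat\mu=\bar X$ and $\hat x=S_{\hat h}+K_2T^{-\theta}$.

For iid data, $\hat h=h_0$ on the event \eqref{lep}. Lemma \ref{l5}(b), with $d_T=T^{-\theta}$ and $\beta=0$, gives coverage at least $1-\alpha$ for large $T$, if $K_2=K_2(\alpha,K)$ is large enough. Lemma \ref{l5}(a) gives $\cE_T(C)=O(T^{-\theta})$ as in the proof of Theorem \ref{t2}. The complement of \eqref{lep} contributes $O(T^{-3/2}\log T)$ to the excess, by the Cauchy--Schwarz inequality.

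Now consider $\cP$. If $\theta\le2q/(2q+1)$, then $h^*=h_0$ for large $T$, and again $\hat h=h_0$ on \eqref{lep}. Lemma \ref{l5}(b), with $d_T=h_0^{-q}=r_T$, gives $\cU_T=O(r_T)$. If $\theta>2q/(2q+1)$, then $h^*\lesssim(T/\log T)^{1/(2q+1)}$, so $\hat x\ge x_C-O(r_T)$ on \eqref{lep}. The covariance of $\sqrt T\bar X$ is within $O(T^{-p'})=o(r_T)$ of $C$ in trace norm, and Lemma \ref{l1}(c) gives $\cU_T=O(r_T)$. \qed

\end{document}
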